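# Two variable logic with locally periodic counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benedikt, Kostylev and Tan proved that two-variable logic stays decidable with the quantifiers "the number of witnesses lies in $S$", for ultimately periodic sets $S$. We extend their theorem to sets that are not ultimately periodic. For every family of sets with an effective recurrence property, which we call local periodicity, satisfiability and finite satisfiability are many-one equivalent to the existential theory of Presburger arithmetic with predicates for these sets. In particular, both problems are decidable with quantifiers for all ultimately periodic sets, the square-free numbers, and all polynomial Bohr sets with algebraic parameters, used together. Adding instead a quantifier for one set $S$ to the periodic ones gives, for almost every $S$, a logic that is decidable relative to $S$. The hypothesis cannot be dropped. The powers of two give an undecidable logic, and so does a family that lacks only the divisibility clause of local periodicity, although the corresponding arithmetic is decidable in both cases.

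## 1 Introduction

The two-variable fragment $\mathsf{FO}^2$ of first-order logic is a standard starting point for building decidable logics. It has the finite model property [18, 10]. Adding threshold quantifiers gives the logic $\mathsf C^2$, which loses this property. Its satisfiability and finite satisfiability problems are still decidable, and are NEXPTIME-complete [11, 19, 21].

For $S\subseteq\mathbb N$, let $\exists^S y\,\varphi$ say that the number of $y$ satisfying $\varphi$ belongs to $S$. Benedikt, Kostylev and Tan [3] studied the logic $\mathsf{FO}^2_{\mathsf{Pres}}$, which has these quantifiers for all ultimately periodic $S$. Their main theorem translates a sentence into existential Presburger sentences that express its satisfiability and its finite satisfiability.

The ultimately periodic sets are exactly the subsets of $\mathbb N$ definable in Presburger arithmetic, and one may ask whether they also mark the limit of decidability. Later work has turned to linear comparisons between counts [2, 4, 5]. We know of no earlier decidability result for $\mathsf{FO}^2$ with a quantifier $\exists^S$ where $S\subseteq\mathbb N$ is not ultimately periodic. Such a quantifier could say that every vertex has square-free degree, or a degree of the form $\lfloor n\sqrt2\rfloor$.

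There is an evident necessary condition. Bijections express linear equations between cardinalities, so the existential theory of $(\mathbb N,+,S)$ must be decidable. But a sentence $\forall x\,\exists^S y\,\varphi$ imposes one membership condition for each element of the model. These conditions are unbounded in number, and edge counts tie them together. As we will see, this can encode multiplication.

We show that the necessary condition is sufficient for *locally periodic* families of sets (Definition 2.1). Roughly, every finite piece of the sets must repeat along arbitrarily long arithmetic progressions, and a piece of bounded size must not force the step to be highly divisible. Our results are as follows.

- For every locally periodic family, satisfiability and finite satisfiability are many-one equivalent to the existential theory of $(\mathbb N,+)$ with predicates for the family (Theorem 3.3). For the ultimately periodic sets this recovers the decidability theorem of [3].
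- Both problems are decidable when $\mathsf{FO}^2_{\mathsf{Pres}}$ is extended simultaneously by the square-free numbers and all sets $\{n: P(n)\bmod 1\in I\}$. Here $P$ is a polynomial with real algebraic coefficients and $I$ is an interval with algebraic endpoints.
- For almost every $S\subseteq\mathbb N$, both problems for $\mathsf{FO}^2_{\mathsf{Pres}}$ with $\exists^S$ are Turing equivalent to $S$.
- The equivalence fails for the powers of two. It also fails if the clause on divisibility is removed from the definition (Theorems 7.1 and 7.2).

The method of [3] describes all possible sizes of models by a Presburger formula. That is impossible here, since the finite models of $\exists^S x\,(x=x)$ have exactly the nonzero sizes in $S$. We instead record a bounded sketch of a model, and rebuild from the sketch a model that is usually much larger. Our concern is decidability, and we claim no elementary complexity bound.

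**Organization.** Section 2 gives the definitions. Section 3 states the main results and reduces them to problems on colored graphs. Section 4 explains the idea of the graph analysis, and Section 5 carries it out for finite graphs. Section 6 treats the concrete families and Section 7 proves undecidability. Related work and open questions follow in Sections 8 and 9. The normal form and the treatment of infinite graphs are in the appendices.

## 2 Preliminaries

We write $\mathbb N=\{0,1,\dots\}$ and $[r]=\{1,\dots,r\}$.

**Locally periodic families.** A *family* $\mathcal S$ is a collection of subsets of $\mathbb N$, each given by a finite name. We always assume that it contains the ultimately periodic sets, with their usual descriptions. The other members need not be computable.

**Definition 2.1.** A family $\mathcal S$ is *locally periodic* if from $S_1,\dots,S_k\in\mathcal S$ one can compute integers $n_0,p\ge1$ with the following property. Write $n\sim n'$ if $n$ and $n'$ belong to the same sets among $S_1,\dots,S_k$. For every finite $F\subseteq[n_0,\infty)$, every $F'\subseteq F$ with $|F'|\le k$, and all $r,q\ge1$, there are integers $M\ge m\ge1$ such that:

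- (P1) $n+jM\sim n$ for all $n\in F$ and $j\in[r]$;
- (P2) $n+jM+m\sim n$ and $n+jM-m\sim n$ for all $n\in F'$ and $j\in[r]$;
- (P3) $\gcd(m,q)$ divides $p$.

For ultimately periodic sets, take $M=m=p$ to be a common period. In general $M$ and $m$ depend on $F,F',r,q$, and we need no bound on them.

**The logic.** Formulas of $\mathsf{FO}^2[\mathcal S]$ use the variables $x,y$, unary and binary predicates, equality, Boolean connectives, and the quantifiers $\exists^S$ for $S\in\mathcal S$. The formula $\exists^Sy\,\varphi$ holds if the number of witnesses is finite and lies in $S$. Thus $\exists$ is $\neg\exists^{\{0\}}$, and "infinitely many" is $\neg\exists^{\mathbb N}$. The smallest family gives $\mathsf{FO}^2_{\mathsf{Pres}}$. Structures are nonempty and countable. Countability is no restriction, by the usual Löwenheim–Skolem argument.

**Arithmetic.** An *existential $\mathcal S$-sentence* is an existential first-order sentence over $(\mathbb N,0,1,+,\le,(S)_{S\in\mathcal S})$. Negated atoms are allowed. The set of true such sentences is $\exists\mathrm{Th}(\mathcal S)$.

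We use the following standard facts.

- The first-order theory of the real field is decidable [22].
- A finitely generated convex cone is closed.
- A nonnegative combination of vectors in $\mathbb R^\nu$ is a nonnegative combination of at most $\nu$ of them (Carathéodory).
- A Presburger definable subset of $\mathbb N^n$ is effectively a finite union of sets $\{(A_1(\bar y),\dots,A_n(\bar y)):\bar y\in\mathbb N^d\}$, where the $A_i$ are affine forms with coefficients in $\mathbb N$ [9].

## 3 From coloring problems to decidability of $\mathsf{FO}^2[\mathcal S]$

In Sections 3–5 and Appendix B, the family $\mathcal S$ is locally periodic.

### 3.1 Colored graphs and coloring problems

A *palette* consists of a finite set $\Pi$ of *types* and a finite set $C$ of *colors*. Each color $c$ has a *source* type and a *reverse* $\bar c\ne c$, with $\bar{\bar c}=c$. The *target* of $c$ is the source of $\bar c$. We write $C_\pi$ for the set of colors with source $\pi$, and $\mathbf 1_c$ for the unit vector of $c$.

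A *colored graph* has a countable set of vertices, each with a type. Some ordered pairs of distinct vertices have a color. If $(u,v)$ has color $c$, then $u$ has the source type of $c$ and $(v,u)$ has color $\bar c$. We then call $(u,v)$ a *$c$-edge at $u$*. The *degree vector* $\deg(u)$ counts the edges of each color at $u$. The graph is *complete* if all pairs of distinct vertices have a color.

A *coloring problem* consists of a palette, sets $S_1,\dots,S_k\in\mathcal S$ with their numbers $n_0,p$, and $k$ *tests* for each type. The $i$th test of $\pi$ specifies a set $T\subseteq C_\pi$ and an offset $e\in\{0,1\}$. Its *value* on a vector $d$ is $e+\sum_{c\in T}d(c)$. Each test is of one of three kinds:

- a *small* test requires the value to be less than $n_0$;
- a *large* test requires it to be finite and at least $n_0$;
- an *infinite* test requires it to be infinite.

If the $i$th test is small or large, it also prescribes whether the value lies in $S_i$. A *solution* is a nonempty complete colored graph in which the degree vector of each vertex passes all tests of its type.

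**Theorem 3.1.** From a coloring problem one can compute an existential $\mathcal S$-sentence that is true if and only if the problem has a finite solution.

**Theorem 3.2.** From a coloring problem one can compute an $\mathsf{FO}^2[\mathcal S]$ sentence that has a finite model if and only if the problem has an infinite solution.

Theorem 3.1 is proved in Sections 4 and 5, and Theorem 3.2 in Appendix B.

### 3.2 Reducing satisfiability to coloring problems

Our main result is the following.

**Theorem 3.3.** Let $\mathcal S$ be locally periodic. From an $\mathsf{FO}^2[\mathcal S]$ sentence $\varphi$ one can compute existential $\mathcal S$-sentences $\Psi_\varphi$ and $\Psi^{\mathrm{fin}}_\varphi$ such that:

1. $\varphi$ has a model if and only if $\Psi_\varphi$ is true;
2. $\varphi$ has a finite model if and only if $\Psi^{\mathrm{fin}}_\varphi$ is true.

Conversely, $\exists\mathrm{Th}(\mathcal S)$ many-one reduces both to satisfiability and to finite satisfiability.

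A *Bohr set* will mean a set $\{n\in\mathbb N: P(n)\bmod 1\in I\}$, where $P$ is a polynomial with real algebraic coefficients and $I\subseteq[0,1)$ is an interval with algebraic endpoints. An example is the Beatty sequence $\{\lfloor n\alpha\rfloor:n\ge1\}$ for an irrational algebraic $\alpha>1$: take $P(n)=n/\alpha$ and $I=(1-1/\alpha,1)$. Let $\mathcal S_{\mathrm{ar}}$ consist of the ultimately periodic sets, the Bohr sets, and the set of square-free numbers.

Theorem 3.3 and Propositions 6.2–6.4 give:

**Corollary 3.4.**

1. Satisfiability and finite satisfiability of $\mathsf{FO}^2[\mathcal S_{\mathrm{ar}}]$ are decidable.
2. For almost every $S\subseteq\mathbb N$, in the fair-coin measure, both problems for $\mathsf{FO}^2_{\mathsf{Pres}}$ extended by $\exists^S$ are Turing equivalent to $S$.

*Proof of Theorem 3.3.* By Appendix A we may assume that $\varphi$ is
$$\forall x\,\gamma(x)\ \wedge\ \bigwedge_{i=1}^k\forall x\,\bigl(Q_i(x)\leftrightarrow\exists^{S_i}y\,\beta_i(x,y)\bigr),\tag{1}$$
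where $\gamma$ and the $\beta_i$ are quantifier-free and the $Q_i$ are unary predicates.

We define a coloring problem. A type consists of a truth assignment to the atoms in $x$ alone that satisfies $\gamma$, and a kind (small, large or infinite) for each $i\in[k]$. The kind may be infinite only if $Q_i$ is false. A color consists of a source type, a target type, a truth assignment to the atoms $R(x,y)$ and $R(y,x)$, and a sign. Reversal exchanges the two types, exchanges $x$ and $y$, and flips the sign.

The $i$th test of $\pi$ has the kind recorded in $\pi$. Its set $T$ consists of the colors in $C_\pi$ that make $\beta_i(x,y)$ true for $x\ne y$. Its offset is the truth value of $\beta_i(x,x)$. Unless it is infinite, it prescribes membership in $S_i$ if $Q_i$ is true in $\pi$, and non-membership otherwise.

A complete colored graph determines a structure, and the value of the $i$th test at $v$ is the number of $w$ with $\beta_i(v,w)$. So every solution gives a model on the same set. Conversely, a model gives a solution: read off the kinds from the counts, and choose the signs by a linear order on the domain.

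Theorem 3.1 now yields $\Psi_\varphi^{\mathrm{fin}}$. If $\chi$ is the sentence from Theorem 3.2, take $\Psi_\varphi=\Psi^{\mathrm{fin}}_\varphi\vee\Psi^{\mathrm{fin}}_\chi$.

For the converse, use extra variables to rewrite an existential $\mathcal S$-sentence as a disjunction of systems of conditions. The conditions have the forms $z=1$, $z\in S$, $z\notin S$, or are equations between sums in which no variable occurs twice. Represent each variable $z$ by a unary predicate $U_z$, and state that these predicates are finite and pairwise disjoint. The first three forms are expressed by counting quantifiers. For each equation, state that a fresh binary predicate is a bijection between the two corresponding unions. The resulting sentence has a finite model if the system is solvable, and has no model otherwise. ∎

The encoding in the last paragraph works for every family. We use it again in Section 7.

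## 4 Proof ideas and two tools

Consider a special case. Every vertex of a set $U$ has exactly one red edge into a set $V$. Every $v\in V$ needs a red degree $d_v$ such that both $d_v$ and $|U|-d_v$ lie in $S$. Counting edges gives $\sum_v d_v=|U|$.

This equation has unboundedly many unknowns, and grouping equal degrees turns it into a sum of products of unknowns. Moreover, the permitted degrees depend on $|U|$, and there need not be a bound on the least of them.

If $V$ is small, we give each of its vertices its own variables. If all red degrees are small, the equation is linear. In the remaining case we record only three things:

- a bounded number of sample degrees;
- the edge count modulo $2p$;
- the fact that $U$ can grow arbitrarily faster than $V$.

Condition (P1) lets us enlarge both sides while the sample degrees stay permitted. Conditions (P2) and (P3) supply further permitted degrees, whose differences generate all multiples of $p$. With enough vertices, these repair the edge count exactly.

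Now fix a coloring problem. A color is *tight* if it occurs in a small test of its source, and *loose* otherwise. In a solution each vertex has at most $b=kn_0$ tight edges. A vector in $\mathbb N^{C_\pi}$ is *admissible* if it passes the small and large tests of $\pi$.

**Lemma 4.1 (pumping).** Let $D$ be a finite set of pairs $(d,g)$. In each pair, $d$ is admissible for some type $\pi$, and $g\in\mathbb N^{C_\pi}$ is supported on loose colors. Then there are arbitrarily large $M$ such that $d+Mg$ is admissible for all $(d,g)\in D$.

Suppose we are also given $q\ge1$, one pair $(d^*,g^*)\in D$, and colors $c,c'$ with $g^*(c),g^*(c')\ge1$. Then $M$ can be chosen together with $m\in[M]$ so that $\gcd(m,q)\mid p$ and $d^*+Mg^*+m(\mathbf 1_c-\mathbf 1_{c'})$ is admissible.

*Proof.* Small tests are not affected. Let $F$ be the set of values of the large tests on all the vectors $d$, and let $F'$ be the set of their values on $d^*$ (empty if no pair is singled out). Let $r_0\ge1$ bound the sum of the entries of every $g$. For any $R\ge1$, apply Definition 2.1 with $r=Rr_0$ to get $M_0$ and $m$, and put $M=RM_0$.

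A value $n$ changes to $n+jM_0+\varepsilon m$, where $0\le j\le r$ and $\varepsilon\in\{-1,0,1\}$. If $\varepsilon\ne0$, then $n\in F'$ and the test contains $c$ or $c'$, so $j\ge1$. Hence the new value is at least $n$ and is $\sim$-equivalent to $n$. ∎

The second tool is the edge swapping argument of [15, 3].

**Lemma 4.2 (swapping).** Let $V$ be a finite set of vertices with types. For each $v$ of type $\pi$, let $s_v\in\mathbb N^{C_\pi}$ have entries summing to at most $\Delta$. Suppose that for every color $c$ we have $\sum_vs_v(c)=\sum_vs_v(\bar c)$, and that this number is $0$ or exceeds $2\Delta(\Delta+1)$. Then some colored graph on $V$ has $\deg(v)=s_v$ for all $v$.

*Proof.* Pairing half-edges gives a multigraph with these degree vectors. Choose one with as many adjacent pairs of distinct vertices as possible. Suppose that a $c$-edge $(u,v)$ is a loop or is parallel to another edge.

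At most $2(\Delta+1)$ vertices are equal or adjacent to $u$ or $v$. Hence some $c$-edge $(u',v')$ avoids all of them. Replace the two edges by $c$-edges $(u,v')$ and $(u',v)$. If $u'\ne v'$, we lose at most one adjacent pair and gain two. If $u'=v'$, we lose none and gain at least one. Both cases contradict our choice. ∎

## 5 Proof of Theorem 3.1

### 5.1 Sketches and their sentences

Let $B\ge1$. A *$B$-sketch* consists of the following data.

1. A complete colored graph $K$ with at most $B$ vertices, called *kings*.
2. A set $\Pi'\subseteq\Pi$ of *common* types. The sets $K$ and $\Pi'$ are not both empty. No common type and no type of a king has an infinite test.
3. A set $L$ of *live* colors between common types, closed under reversal, and split into *bounded* and *unbounded* colors. Unbounded colors are loose. For all $\pi,\pi'\in\Pi'$ there is a color $c$ from $\pi$ to $\pi'$ such that $c$ and $\bar c$ are both unbounded.
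4. A set of *profiles* $\tau=(\pi_\tau,\kappa_\tau,s_\tau,r_\tau)$. Here $\pi_\tau\in\Pi'$, and $\kappa_\tau$ assigns to each king $a$ a color from $\pi_\tau$ to the type of $a$. The maps $s_\tau:L\to\{0,\dots,B,*\}$ and $r_\tau:L\to\{0,\dots,2p-1\}$ vanish outside $C_{\pi_\tau}$. The value $*$ occurs only on unbounded colors.

Up to renaming the kings, there are finitely many $B$-sketches. A profile describes a vertex that is not a king. It gives the colors to the kings, and the degrees towards non-kings, both truncated and reduced modulo $2p$.

A profile $\tau$ is *light* if the reverse of $\kappa_\tau(a)$ is loose for every king $a$. A live color $c$ is *rigid* if $c$ and $\bar c$ are bounded. It is *absorbing* if $c$ is unbounded and $\bar c$ is bounded.

**The growth condition.** For real $t\ge0$ we define a linear system $H(t)$. It has a real unknown $h_\tau\ge0$ for each light profile. Write $h_t[c]=\sum_\tau h_\tau s_\tau(c)$, reading $*$ as $t$. The constraints are:

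- (H1) $\sum_{\pi_\tau=\pi}h_\tau\ge t$ for each $\pi\in\Pi'$;
- (H2) $h_t[c]\ge t$ and $|h_t[c]-h_t[\bar c]|\le B^2$ for each rigid $c$;
- (H3) $h_t[\bar c]-h_t[c]\ge t$ for each absorbing $c$.

A solution of $H(t')$ also solves $H(t)$ for $t\le t'$. The sketch is *growing* if $H(t)$ is solvable for every $t$.

**Lemma 5.1.**

1. It is decidable whether a sketch is growing. One can compute $\theta(B)\in\mathbb N$ such that every $B$-sketch with $H(\theta(B))$ solvable is growing.
2. For a growing sketch and any $t\in\mathbb N$, there are rational weights $h_\tau\ge0$ on the light profiles with the following properties: each common type has positive total weight; $h_t[c]=h_t[\bar c]>0$ for rigid $c$; and $h_t[c]<h_t[\bar c]$ for absorbing $c$.

*Proof.* Being growing is a first-order statement about the real field. For each $B$-sketch that is not growing, search for an integer $t$ with $H(t)$ unsolvable. Let $\theta(B)$ be an upper bound on these integers.

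For the second claim, take $t'\ge\max(t,1)$ and divide a solution of $H(t')$ by $t'$. Every common type then has weight at least $1$. For absorbing $c$ we have $h_t[\bar c]-h_t[c]\ge1$. For rigid $c$ we have $h_t[c]\ge1$ and $|h_t[c]-h_t[\bar c]|\le B^2/t'$.

In this system only the right-hand side depends on $t'$. The right-hand sides for which it is solvable form a finitely generated cone, which is closed. So it stays solvable with $0$ in place of $B^2/t'$. Its coefficients are rational, so it has a rational solution. ∎

**The sentence of a sketch.** This sentence asserts that there are $x_\tau\in\mathbb N$ and $d_\tau\in\mathbb N^L$, one for each profile, that satisfy the conditions below. Put $n_\pi=\sum_{\pi_\tau=\pi}x_\tau$.

- (C1) $d_\tau(c)\equiv r_\tau(c)\pmod{2p}$, and $d_\tau(c)=s_\tau(c)$ unless $s_\tau(c)=*$.
- (C2) For $\pi\in\Pi'$, the entries of $d_\tau$ on colors with target $\pi$ sum to $n_\pi$ if $\pi\ne\pi_\tau$, and to $n_\pi-1$ if $\pi=\pi_\tau$.
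- (C3) $d_\tau+\sum_{a\in K}\mathbf 1_{\kappa_\tau(a)}$ is admissible for $\pi_\tau$.
- (C4) For each king $a$, the vector $\deg_K(a)+\sum_\tau x_\tau\mathbf 1_{\overline{\kappa_\tau(a)}}$ is admissible for the type of $a$.
- (C5) $\sum_\tau x_\tau s_\tau(c)=\sum_\tau x_\tau s_\tau(\bar c)$ for rigid $c$, and $\sum_\tau x_\tau r_\tau(c)\equiv\sum_\tau x_\tau r_\tau(\bar c)\pmod{2p}$ for all live $c$.

No two unknowns are multiplied, so this is an existential $\mathcal S$-sentence.

### 5.2 From a finite solution to a sketch

**Lemma 5.2.** One can compute $B^*$ such that, if the problem has a finite solution, then for some $B\le B^*$ there is a growing $B$-sketch whose sentence is true.

*Proof.* We use the following *gap principle* twice. Let $f$ satisfy $f(n)\ge n$ for all $n$, and let at most $r$ numbers be given. For any starting value $n$, some $A\in\{n,f(n),\dots,f^r(n)\}$ has none of the given numbers in $(A,f(A)]$. This holds because the $r+1$ intervals are disjoint.

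Put $\nu=|\Pi|+|C|$ and $\hat\theta(B)=\theta(B)+B^2+B$. For $A\in\mathbb N$ define
$$\mathcal B(A)=\bigl\{\hat\theta^{\,i}\bigl(b+(b+1)\nu A+|C|\bigr):0\le i\le(\nu+1)|C|\bigr\},$$
$$f(A)=\max_{B\in\mathcal B(A)}\bigl(\hat\theta(B)+2|C|B+2B+2\bigr).$$
Let $B^*$ be the largest element of the sets $\mathcal B(A)$ for $A\in\{0,f(0),\dots,f^\nu(0)\}$. Now fix a finite solution.

*The kings.* Let $\mathrm{cov}(c)$ be the least size of a set of vertices that meets every $c$-edge. Apply the gap principle to $f$, starting at $0$, with the numbers $\mathrm{cov}(c)$ and the numbers of vertices of each type. This gives a value $A$.

Let $K$ contain all vertices whose type occurs at most $A$ times, and a smallest cover for each color with $\mathrm{cov}(c)\le A$. Then $|K|\le\nu A$. Call a type common if it occurs more than $f(A)$ times, and a color live if $\mathrm{cov}(c)>f(A)$. Live colors join common types and are closed under reversal. Every non-king has a common type, and every edge between non-kings is live.

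For a non-king $v$, let $d_v\in\mathbb N^L$ count its edges to non-kings. For live $c$ put $E_c=\sum_vd_v(c)$. Then
$$E_c=E_{\bar c}\ge\mathrm{cov}(c)-|K|>f(A)-|K|.$$

*The bound $B$.* For each live $c$, choose a non-king whose entry $d_v(c)$ is maximal, and call this maximum $\Delta_c$. Let $Z$ consist of the chosen vertices and all non-kings $v$ such that $(a,v)$ has a tight color for some king $a$. Then $|Z|\le|C|+b|K|$.

By Carathéodory's theorem, there are a set $R$ of at most $\nu$ vertices outside $K\cup Z$ and reals $\lambda_v\ge0$ with
$$\sum_{v\in R}\lambda_v\,(\mathbf 1_{\mathrm{type}(v)},d_v)=\sum_{v\notin K\cup Z}(\mathbf 1_{\mathrm{type}(v)},d_v).\tag{2}$$
Apply the gap principle to $\hat\theta$, with the numbers $\Delta_c$ and $d_v(c)$ for $v\in R$ and $c\in L$. We obtain $B\in\mathcal B(A)$ such that none of them lies in $(B,\hat\theta(B)]$. Note that $b,|K|,|Z|\le B$.

Call a live color bounded if $\Delta_c\le B$. Live tight colors are then bounded.

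Let two common types have $n'$ and $n''$ non-kings. Both numbers exceed $2|C|B+1$. There are $n'n''$ ordered pairs between these vertices, or $n'(n'-1)$ if the types coincide. At most $|C|B(n'+n'')$ of the pairs have a color that is bounded or has a bounded reverse. So some pair is unbounded in both directions, as a sketch requires.

*The profiles.* Give each non-king $v$ the profile formed by its type, its colors to the kings, the vector $d_v$ with entries above $B$ replaced by $*$, and $d_v\bmod 2p$. Take the profiles that occur. The sentence of this sketch is true: let $x_\tau$ count the vertices with profile $\tau$, and let $d_\tau$ be $d_v$ for one of them.

*Growth.* Let $t=\theta(B)$. Let $h_\tau$ be the sum of $\lambda_v$ over the $v\in R$ with profile $\tau$. These profiles are light, because $R$ avoids $Z$. By (2), every common type has weight at least $f(A)-2B\ge t$, which is (H1).

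For bounded $c$, equation (2) gives $E_c-B^2\le h_t[c]\le E_c$. Since $E_c=E_{\bar c}\ge t+B^2$, we get (H2).

Every entry of a vertex in $R$ that was replaced by $*$ exceeds $t$. So for absorbing $c$,
$$h_t[c]\le\sum_{v\notin K\cup Z}d_v(c)\le E_c-\Delta_c\le E_c-t-B^2\le h_t[\bar c]-t.$$
This is (H3). By Lemma 5.1 the sketch is growing. ∎

### 5.3 From a sketch to a finite solution

**Lemma 5.3.** If a sketch is growing and its sentence is true, then the problem has a finite solution.

*Proof.* If $\Pi'$ is empty, (C4) says that $K$ is a solution. Assume that $\Pi'$ is not empty.

*Default colors.* For $\pi,\pi'\in\Pi'$, fix a color $\sigma_{\pi\pi'}$ from $\pi$ to $\pi'$ that is unbounded and has an unbounded reverse. Choose them so that $\sigma_{\pi'\pi}=\bar\sigma_{\pi\pi'}$ when $\pi\ne\pi'$. Put
$$\delta_{\pi\pi'}=2\cdot\mathbf 1_{\sigma_{\pi\pi'}}\quad(\pi\ne\pi'),\qquad\delta_{\pi\pi}=\mathbf 1_{\sigma_{\pi\pi}}+\mathbf 1_{\bar\sigma_{\pi\pi}}.$$
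Let $L^\circ=L\setminus\{\sigma_{\pi\pi'}:\pi\ne\pi'\}$, and let $\Lambda$ be the set of unbounded colors in $L^\circ$. The set $L^\circ$ is closed under reversal and contains all rigid and absorbing colors.

For $d\in\mathbb Z^L$ define $\iota(d)\in\mathbb Z^{L^\circ}$ by $\iota(d)(c)=d(c)-d(\bar c)$, and put $u_c=\iota(\mathbf 1_c)$. Then $u_{\bar c}=-u_c$, and $u_c=0$ for $c\notin L^\circ$. Hence $\iota(\delta_{\pi\pi'})=0$ for all $\pi,\pi'$.

*Tables.* A *table* is a finite list of *rows* satisfying (C2)–(C4). A row $j$ has a type $\pi_j$, a map $\kappa_j$ as in a profile, a vector $d_j\in\mathbb N^{L\cap C_{\pi_j}}$, and a multiplicity $x_j\in\mathbb Z$. We allow negative multiplicities. Light rows are defined like light profiles. The *imbalance* of weights $w$ on the rows is $\mathrm{imb}(w)=\sum_jw_j\,\iota(d_j)$.

Witnesses for the sentence form a table. By (C1) and (C5),
$$\mathrm{imb}(x)\text{ is divisible by }2p\text{ and vanishes on rigid colors.}\tag{3}$$
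Apply Lemma 5.1(2) with $t$ above all entries of all $d_j$, and scale the result. We get weights $h_j\in4p\mathbb N$, supported on light rows, with
$$\begin{aligned}&\mathrm{imb}(h)(c)=0\ \text{ and }\ \textstyle\sum_jh_jd_j(c)>0&&\text{for rigid }c,\\&\mathrm{imb}(h)(c)<0&&\text{for absorbing }c.\end{aligned}\tag{4}$$
For each common type $\pi$, fix a row $j_\pi$ of that type with $h_{j_\pi}>0$. Rows added later have $h$-weight zero.

*Pumping a table.* Let $w$ be weights in $4\mathbb N$, supported on light rows, such that $N_\pi=\sum_{\pi_j=\pi}w_j$ is positive for all $\pi\in\Pi'$. Put
$$g_\pi=\sum_{\pi'\in\Pi'}\tfrac12N_{\pi'}\,\delta_{\pi\pi'}.$$
To *pump by $M$ along $w$* is to replace $x$ by $x+Mw$ and each $d_j$ by $d_j+Mg_{\pi_j}$.

Pumping preserves (C2), each $\iota(d_j)$, and all entries on bounded colors. Each vector in (C3) and (C4) grows by $M$ times a fixed nonnegative vector supported on loose colors. So by Lemma 4.1 the result is a table for arbitrarily large $M$. Pumping along $h$ preserves (3) and (4).

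*Adding two rows.* Let $c\in\Lambda$ go from $\pi$ to $\pi'$. Put $\sigma=\sigma_{\pi\pi'}$, and let $q\ge1$. While pumping along $h$, we can add two rows as follows.

Let $g'=g_\pi+2\cdot\mathbf 1_c-\delta_{\pi\pi'}$. Since $N_{\pi'}\ge4$, this vector is nonnegative and $g'(c),g'(\sigma)\ge1$. When applying Lemma 4.1, include one more pair $(d^*,g')$ and single it out, where $d^*$ is the vector in (C3) for the row $j_\pi$. The new rows have the type and the map $\kappa$ of $j_\pi$, multiplicity zero, and the vectors
$$d'=d_{j_\pi}+Mg',\qquad d''=d'+m(\mathbf 1_c-\mathbf 1_\sigma).$$
Here $d_{j_\pi}$ is taken before pumping.

Both rows are light and satisfy (C2) and (C3). They agree with $j_\pi$ on bounded colors. The number $M$ can be as large as we wish, $\gcd(m,q)\mid p$, and
$$d'(c)>0,\qquad\iota(d')=\iota(d_{j_\pi})+2Mu_c,\qquad\iota(d'')-\iota(d')=m(u_c-u_\sigma).\tag{5}$$

We now build the solution in four steps.

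*Step 1: rows for corrections.* For each $c\in\Lambda$, add a pair of rows twice. The first time take $q=1$. The second time take $q$ to be the first value of $m$. The greatest common divisor of the two values of $m$ then divides $p$.

Let $\Gamma$ be the group generated by the differences $\iota(d'')-\iota(d')$ of all these pairs. By (5), it contains $p(u_c-u_\sigma)$ for every $c\in\Lambda$, where $\sigma$ is the default color with the same source and target as $c$. If source and target differ, then $u_\sigma=0$. If they coincide, then $\bar\sigma\in\Lambda$, so $\Gamma$ contains $p(u_{\bar\sigma}-u_\sigma)=-2pu_\sigma$. In both cases,
$$2p\,u_c\in\Gamma\quad\text{for all }c\in\Lambda.\tag{6}$$

*Step 2: weights with zero imbalance.* Starting from $h$, move a small rational weight to each row of Step 1 from the row $j_\pi$ of its type. If the amount is small enough, the new weights $h'$ still satisfy (4) and are positive on each $j_\pi$. By (4),
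$$-\mathrm{imb}(h')=\sum_{c\in\Lambda}a_cu_c,\qquad\text{where }a_c=\max\bigl(0,-\mathrm{imb}(h')(c)\bigr).$$

For each $c\in\Lambda$, add one more pair of rows, pumping along $h$ by some $M_c$. Choose the $M_c$ so large that $\sum_ca_c/(2M_c)$ is less than every $h'_{j_\pi}$. Move weight $a_c/(2M_c)$ to the first row of this pair from the row $j_\pi$ of its type. By (5), the imbalance becomes zero.

After scaling, we have weights $h^*$ in $4\mathbb N$, supported on light rows, with $\mathrm{imb}(h^*)=0$. They are positive on each $j_\pi$ and on all rows of Step 1. Moreover,
$$\sum_jh_j^*d_j(c)>0\quad\text{for all }c\in L^\circ.\tag{7}$$
For rigid $c$ this follows from (4), and for $c\in\Lambda$ from (5). Every other $c\in L^\circ$ has $\bar c\in\Lambda$, so (7) follows from $\mathrm{imb}(h^*)=0$.

*Step 3: multiplicities with zero imbalance.* All pumping so far was along $h$, so (3) still holds. Hence $\mathrm{imb}(x)$ is an integer combination of the vectors $2pu_c$ with $c\in\Lambda$. By (6), we can reach $\mathrm{imb}(x)=0$ by moving integer amounts of multiplicity within the pairs of Step 1.

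The two rows of a pair have the same type and the same $\kappa$, so we still have a table. Only rows of Step 1 can now have negative multiplicity.

*Step 4: the graph.* Let $s_j$ now denote the restriction of the current $d_j$ to $L^\circ$. Pump one last time, along $h^*$, by a large $M$. Then all multiplicities are nonnegative, and still $\mathrm{imb}(x)=0$.

Take the graph $K$, and add $x_j$ vertices for each row $j$, joined to the kings according to $\kappa_j$. For each $c\in L^\circ$, the sums $\sum_jx_js_j(c)$ and $\sum_jx_js_j(\bar c)$ are equal. By (7) they tend to infinity with $M$, while the vectors $s_j$ do not depend on $M$. So for large $M$, Lemma 4.2 colors some pairs of non-kings so that each vertex of row $j$ receives the degree vector $s_j$.

Between distinct types $\pi$ and $\pi'$, give all remaining pairs the color $\sigma_{\pi\pi'}$. By (C2), each vertex receives the number of such edges that its row prescribes.

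Within a type $\pi$, the remaining pairs form a regular graph of even degree $MN_\pi$, again by (C2). Orient this graph along Euler tours, so that all in-degrees and out-degrees are equal, and give the arcs the color $\sigma_{\pi\pi}$. This adds $\frac12MN_\pi\delta_{\pi\pi}$ at each vertex.

The graph is now complete. Its degree vectors are those in (C3) and (C4) for the final table, so it is a solution. ∎

*Proof of Theorem 3.1.* Take the disjunction of the sentences of all growing $B$-sketches with $B\le B^*$. It is computable by Lemma 5.1, and correct by Lemmas 5.2 and 5.3. ∎

## 6 Locally periodic families

In this section a *form* is a non-constant affine form in $\bar y=(y_1,\dots,y_d)$ with coefficients in $\mathbb N$.

### 6.1 Bohr sets and square-free numbers

Fix finitely many sets from $\mathcal S_{\mathrm{ar}}$. Compute a $\mathbb Q$-basis $\alpha_0=1,\alpha_1,\dots,\alpha_s$ of a real number field containing all coefficients and endpoints of the Bohr sets. Write each polynomial as $P=\sum_l\alpha_lP_l$, where the $P_l$ have rational coefficients.

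If $P_1,\dots,P_s$ are constant, the Bohr set is periodic, and we treat it as such. Otherwise some $P_l$ with $l\ge1$ is not constant. Then $P(n)$ is congruent modulo $1$ to a given endpoint only if $P_l(n)$ has one specific value.

We can therefore compute $n_0\ge1$ such that, from $n_0$ on, no endpoint is hit and the ultimately periodic sets are periodic. Let $N_0$ be a common multiple of their periods and of all denominators in the $P_l$.

Let $\Theta(\bar y)$ be the point of a torus with coordinates $\alpha_l\,\mu(\bar y)\bmod1$. Here $l\in[s]$, and $\mu$ ranges over the non-constant monomials whose degree is at most the largest degree of the polynomials $P$. Let $n$ be an integer, and let $\bar a$ be a vector of multiples of $N_0$. Each $P_l(n+\bar a\cdot\bar y)-P_l(n)$ has integer coefficients and no constant term. So there is a computable integer linear map $\lambda$ with
$$P(n+\bar a\cdot\bar y)\equiv P(n)+\lambda(\Theta(\bar y))\pmod1.\tag{8}$$

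Densities below refer to the boxes $[0,N)^d$. Weyl's theorem [23] says that a real polynomial in $d$ variables with an irrational non-constant coefficient is equidistributed modulo $1$. It applies to every nonzero integer combination of the $\alpha_l\mu(\bar y)$, also after a substitution $\bar y=\bar y_0+Q\bar y'$, because a coefficient of top degree is irrational. By Weyl's criterion, $\Theta$ is equidistributed on every residue class.

The next lemma combines this with the classical square-free sieve (cf. [17]).

**Lemma 6.1.** Let $Y\subseteq\mathbb N^d$ be a residue class modulo some $Q$, and let $O$ be a nonempty open subset of the torus. Let $\mathcal A^+$ and $\mathcal A^-$ be finite sets of forms, with no member of one proportional to a member of the other. Suppose that
$$\text{for every prime }\ell\text{, some }\bar y\in Y\text{ has }\ell^2\nmid A(\bar y)\text{ for all }A\in\mathcal A^+.\tag{9}$$
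Then some $\bar y\in Y$ has $\Theta(\bar y)\in O$, makes every form in $\mathcal A^+$ square-free, and makes no form in $\mathcal A^-$ square-free.

*Proof.* Let $A\in\mathcal A^-$ and take a large prime $\ell\nmid Q$. Modulo $\ell$, the form $A$ is non-constant, and no member of $\mathcal A^+$ is a multiple of it. So each member of $\mathcal A^+$ vanishes on at most a fraction $1/\ell$ of the hyperplane $A=0$ in $\mathbb F_\ell^d$.

Choose a point of the hyperplane where none of them vanishes, and lift it to a zero of $A$ modulo $\ell^2$. Restrict $Y$ to the class of this zero. Now $A$ is never square-free on $Y$, and (9) is preserved by the Chinese remainder theorem. We may therefore assume $\mathcal A^-=\emptyset$.

Let $Y_z$ be the set of $\bar y\in Y$ such that $\ell^2\nmid A(\bar y)$ for all primes $\ell\le z$ and all $A\in\mathcal A^+$. By (9), it is a nonempty union of residue classes. All but finitely many primes $\ell$ remove a fraction at most $|\mathcal A^+|/\ell^2$, and distinct primes act independently. So the density of $Y_z$ is at least some $\eta>0$ that does not depend on $z$. By equidistribution, the points of $Y_z$ with $\Theta(\bar y)\in O$ have lower density at least $\eta\cdot\mathrm{vol}(O)$.

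For a large prime $\ell$, at most $N^{d-1}(N/\ell^2+1)$ points of the box satisfy $\ell^2\mid A(\bar y)$. Apart from the $O(N^{d-1})$ zeros of $A$, only primes $\ell=O(\sqrt N)$ matter. So for large $z$, the primes above $z$ spoil a set of upper density at most $|\mathcal A^+|/z$. Take $z$ so large that this is less than $\eta\cdot\mathrm{vol}(O)$. ∎

**Proposition 6.2.** The family $\mathcal S_{\mathrm{ar}}$ is locally periodic.

*Proof.* Given $k$ sets, take $n_0$ as above and $p=(N_0\cdot(2k)!)^2$. Let $F,F',r,q$ be given. Replacing $q$ by a multiple only strengthens (P3). So assume that $q>1$ is a square divisible by every $n\in F$.

There is a unit $a$ modulo $q$ such that $\ell^2\nmid n\pm pa$ for all primes $\ell\mid q$ and all square-free $n\in F'$. Indeed, if $\ell\mid p$ then $\ell^2\mid p$, and there is no constraint. Otherwise $\ell>2k$, and at most $2k$ of the $\ell^2-\ell$ units modulo $\ell^2$ are excluded.

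Put $m=py_1$ and $M=p(y_1+y_2)$. Let $Y$ be the class given by $y_1\equiv a$ and $y_1+y_2\equiv0\pmod q$. On $Y$ we have $1\le m\le M$ and (P3). Conditions (P1) and (P2) hold for the ultimately periodic sets. By (8), they hold for the Bohr sets whenever $\Theta(\bar y)$ lies in a small neighborhood $O$ of zero.

If $n\in F$ is not square-free, then neither is $n+jM$, because $n\mid M$. For $j\in[r]$, let $\mathcal A^+$ contain $n+jM$ for square-free $n\in F$, and $n+jM\pm m$ for square-free $n\in F'$. Let $\mathcal A^-$ contain $n+jM\pm m$ for the other $n\in F'$.

Comparing the coefficients of $m$, $M$ and $1$ shows that no form in $\mathcal A^-$ is proportional to one in $\mathcal A^+$. For $\ell\mid q$, every point of $Y$ satisfies (9). For $\ell\nmid q$, take $\bar y\equiv0\pmod{\ell^2}$. Lemma 6.1 now gives the required $M$ and $m$. ∎

**Proposition 6.3.** The theory $\exists\mathrm{Th}(\mathcal S_{\mathrm{ar}})$ is decidable.

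*Proof.* Name all terms by variables and pass to disjunctive normal form. Split into cases so that each variable has a fixed value or is at least $n_0$. Parametrize the Presburger part of each case as in Section 2, and evaluate the conditions on constants directly.

It remains to decide whether some $\bar y\in\mathbb N^d$ puts given forms inside or outside given Bohr sets and the set of square-free numbers. All these forms take values at least $n_0$. Let $\mathcal A^+$ contain the forms that must be square-free, and $\mathcal A^-$ those that must not be.

Suppose that $A'\in\mathcal A^-$ is proportional to $A\in\mathcal A^+$. Write $A=aA_0$ and $A'=a'A_0$, where the coefficients of $A_0$ are coprime integers. If $A(\bar y)$ is square-free, so is $A_0(\bar y)$. In that case $A'(\bar y)$ fails to be square-free exactly when $\ell^2\mid A'(\bar y)$ for some prime $\ell\mid a'$. So we can replace the requirement on $A'$ by a congruence condition.

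Split $\mathbb N^d$ into classes modulo a multiple $Q$ of $N_0$ that determines all these congruences. For each class that satisfies them, substitute $\bar y=\bar y_0+Q\bar y'$. Since endpoints are not hit, (8) turns the Bohr conditions into $\Theta(\bar y')\in O$ for an open set $O$.

On the unit cube, $O$ is described by finitely many linear inequalities with algebraic constants. So we can decide whether it is empty. Condition (9), for $Y=\mathbb N^d$, is also decidable. It can fail only if $\ell^2\le|\mathcal A^+|$ or $\ell$ divides all non-constant coefficients of some form.

A solution can exist only if $O\ne\emptyset$ and (9) holds. By Lemma 6.1, these two conditions also suffice. ∎

### 6.2 Almost every set

Call $S\subseteq\mathbb N$ *generic* if, for all distinct forms $A_1,\dots,A_r$ and all $X\subseteq[r]$, some $\bar y$ satisfies $\{i:A_i(\bar y)\in S\}=X$.

**Proposition 6.4.** Almost every $S$ is generic. For generic $S$, the family consisting of $S$ and the ultimately periodic sets is locally periodic, and its existential theory is Turing equivalent to $S$.

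*Proof.* Finitely many hyperplanes do not cover $\mathbb N^d$. So for given distinct forms there are points $\bar y_1,\bar y_2,\dots$ such that all the values $A_i(\bar y_t)$ are distinct. Each point realizes $X$ independently with probability $2^{-r}$, so almost surely one does. There are only countably many requirements.

For local periodicity, let $n_0$ and $p$ be a threshold and a common period of the given ultimately periodic sets. Put $m=p(1+qy_1)$ and $M=m+py_2$. The forms $n+jM+\varepsilon m$, with $j\ge1$ and $\varepsilon\in\{-1,0,1\}$, are distinct for distinct triples $(n,j,\varepsilon)$. So genericity gives (P1) and (P2), and (P3) is immediate.

To decide an existential sentence, parametrize as in Proposition 6.3, and ask the oracle about the constants. The remaining conditions are satisfiable unless one form is required to be both inside and outside $S$. Conversely, "$n\in S$" is itself an existential sentence. ∎

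## 7 Undecidability without local periodicity

We use the encoding from the proof of Theorem 3.3, in which numbers $z$ are the sizes of disjoint finite predicates $U_z$. Each sentence built below has a finite model if it has any model.

**Theorem 7.1.** Let $\mathcal S$ consist of the ultimately periodic sets and the set of powers of two. Then $\exists\mathrm{Th}(\mathcal S)$ is decidable, but satisfiability and finite satisfiability of $\mathsf{FO}^2[\mathcal S]$ are undecidable.

*Proof.* The whole first-order theory of $(\mathbb N,+)$ with the powers of two is decidable [7]. On the other hand, Pheidas [20] proved that the positive existential theory of $(\mathbb N,0,1,+,|_2)$ is undecidable, where $u\mid_2w$ means that $w=2^su$ for some $s\in\mathbb N$. It suffices to encode this relation.

Take a new variable $z$ and require it to be a power of two. State that a fresh binary predicate is a function from $U_w$ to $U_u$. For each element of $U_u$, with $a$ preimages, require that both $a$ and $a+z$ are powers of two. The second number is the size of the union of the preimages with $U_z$, so this is expressible.

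A sum of two powers of two is a power of two only if they are equal. Hence every element of $U_u$ has $z$ preimages, and $w=zu$. Conversely, such a function exists whenever $w=zu$. ∎

Recurrence alone is not enough either.

**Theorem 7.2.** There is a family $\mathcal S$ that satisfies Definition 2.1 with (P3) omitted, such that $\exists\mathrm{Th}(\mathcal S)$ is decidable but satisfiability and finite satisfiability of $\mathsf{FO}^2[\mathcal S]$ are undecidable.

*Proof.* Let $e_1,e_2,\dots$ be a computable enumeration of an undecidable set of odd numbers greater than $1$. Put $t_1=1$ and $t_{i+1}=2(i+1)e_it_i$, and let $T=\{t_i,e_it_i:i\ge1\}$. The ratios of consecutive elements of $T$ are $e_1,4,e_2,6,\dots$. So an odd $e>1$ is a ratio of two elements of $T$ exactly when it is some $e_i$.

Let $v(n)$ be the exponent of $2$ in $n\ge1$. Let $\mathcal S$ consist of the ultimately periodic sets and
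$$E=\{n\ge1:v(n)\text{ is even}\},\qquad S=\{n\ge1:v(n)\in T\}.$$
For (P1) and (P2), take $M=m$ to be a multiple of the relevant periods and of a power of two exceeding every element of $F$.

*The arithmetic is decidable.* Binary notation interprets $(\mathbb N,+,E,S)$ in the monadic second-order theory of $(\mathbb N,<,T)$. By Büchi's theorem [7], this theory reduces to deciding whether a given Büchi automaton accepts the characteristic word of $T$. We apply the contraction method of Elgot and Rabin [8].

From position $t_i$ on, the word consists of blocks $10^{g-1}$, where each $g$ is a positive multiple of $i!$. Acceptance depends only on the prefix and on the images of the blocks in a finite monoid computable from the automaton. If $i$ exceeds the size of this monoid, all these blocks have the same image. So the word can be replaced by a computable ultimately periodic word, for which acceptance is decidable.

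*The logic is undecidable.* For $u,z,w\ge1$, let $G(u,z,w)$ be the following condition: there is a function from $U_w$ to $U_u$ such that, for each element of $U_u$ with $a$ preimages, exactly one of $a+z$ and $a+z+2w$ lies in $E$. This is expressible with a fresh predicate of size $2w$.

Suppose that $G(u,z,w)$ holds. For each element of $U_u$ we have $v(a+z)\ge v(2w)$, since otherwise adding $2w$ would not change $v(a+z)$. Summing over $U_u$ gives $w+uz\equiv0\pmod{2^{v(w)+1}}$. Hence $v(w)=v(u)+v(z)$.

Conversely, let $u,z\ge1$ and put $s=v(u)+v(z)+1$. Choose $a\ge1$ with $(2u-1)a\equiv z\pmod{2^{s+2}}$, and put $w=ua$. Then $v(a)=v(z)$, $v(2w)=s$, and $a+z\equiv2w\pmod{2^{s+2}}$. So $v(a+z)=s$ and $v(a+z+2w)=s+1$. Giving each element $a$ preimages shows that $G(u,z,w)$ holds.

For odd $e>1$, encode the conditions $z_1\in S$, $z_e\in S$, and $G(z_i,z_1,z_{i+1})$ for $1\le i<e$. They force $v(z_e)=e\cdot v(z_1)$, and they are satisfiable exactly when $e$ is a ratio of two elements of $T$. This is undecidable. ∎

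## 8 Related work

The closest work is that of Benedikt, Kostylev and Tan [3], which builds on the regular graph method of Kopczyński and Tan [15]. We take from these papers the passage to degree-constrained graphs, the orientation of edges, and edge swapping. Our tight and loose colors correspond to the fixed and periodic rows of the simple matrices in [3]. Our default colors play the role of the good pairs there, and of the silent 2-types of Pratt-Hartmann [21]. Kings go back to the study of $\mathsf{FO}^2$ [10]. Splitting quantities into bounded and pumpable ones is familiar from reachability in vector addition systems [16].

The new step is to keep only a congruence and a growth condition for the unbounded colors, and then to restore the exact edge counts without a global period.

Benedikt, Lu and Tan [5] give tight bounds for guarded two-variable logic with Presburger quantifiers, and exponential-size descriptions of the spectra of $\mathsf C^2$. Benedikt, Lu, Perry and Tan [4] decide finite satisfiability when local and global Presburger constraints are kept separate. They too begin with an overapproximation of the models and use pumping. Unrestricted Presburger quantifiers lead to undecidability [2]. In all these logics, the numerical conditions are Presburger definable.

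Expansions of additive arithmetic have their own literature, including work on Beatty sequences [13] and generalized polynomials [14]. The first-order theory of Presburger arithmetic with the square-free numbers is undecidable [6, 12]. So it matters that Theorem 3.3 produces existential sentences. The reduction to affine forms in Proposition 6.3 follows the known approach to the existential theory with a predicate for the primes, which is conditional on Dickson's conjecture (see [1]).

## 9 Conclusion

Ultimate periodicity is not the limit of decidable counting in two-variable logic. For locally periodic families, the logic is decidable exactly when the corresponding existential arithmetic is. This covers square-free counting and Bohr sets with algebraic parameters.

Several questions remain. Our bound $B^*$ comes from iterating fast-growing functions, and we do not know the complexity of $\mathsf{FO}^2[\mathcal S_{\mathrm{ar}}]$. Our construction changes the size of the model, so it does not describe spectra. Local periodicity is a sufficient condition, and we have not shown it to be necessary. In particular, the primes violate (P1), because $n+nM$ is composite for prime $n$. We do not know whether Dickson's conjecture implies decidability for a primality quantifier.

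## References

1. P. T. Bateman, C. G. Jockusch, A. R. Woods. Decidability and undecidability of theories with a predicate for the primes. *J. Symbolic Logic* 58, 1993.
2. B. Bednarczyk, M. Orłowska, A. Pacanowska, T. Tan. On classical decidable logics extended with percentage quantifiers and arithmetics. FSTTCS 2021. arXiv:2106.15250.
3. M. Benedikt, E. V. Kostylev, T. Tan. Two variable logic with ultimately periodic counting. ICALP 2020. Full version: arXiv:2006.01193.
4. M. Benedikt, C.-H. Lu, A. Perry, T. Tan. Deciding two-variable logic with global and local Presburger quantification. arXiv:2610.39108.
5. M. Benedikt, C.-H. Lu, T. Tan. Analysis of logics with arithmetic. arXiv:2508.03574.
6. N. Bhardwaj, C.-M. Tran. The additive groups of $\mathbb Z$ and $\mathbb Q$ with predicates for being square-free. *J. Symbolic Logic* 86, 2021.
7. J. R. Büchi. Weak second-order arithmetic and finite automata. *Z. Math. Logik Grundlagen Math.* 6, 1960. Also: On a decision method in restricted second order arithmetic. *Logic, Methodology and Philosophy of Science*, 1962.
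8. C. C. Elgot, M. O. Rabin. Decidability and undecidability of extensions of second (first) order theory of (generalized) successor. *J. Symbolic Logic* 31, 1966.
9. S. Ginsburg, E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16, 1966.
10. E. Grädel, P. G. Kolaitis, M. Y. Vardi. On the decision problem for two-variable first-order logic. *Bull. Symbolic Logic* 3, 1997.
11. E. Grädel, M. Otto, E. Rosen. Two-variable logic with counting is decidable. LICS 1997.
12. T. Karimov, J. Nieuwveld, J. Ouaknine. Rich sequences and decidability of arithmetic theories. arXiv:2609.20415.
13. M. Khani, A. N. Valizadeh, A. Zarei. Model-completeness and decidability of the additive structure of integers expanded with a function for a Beatty sequence. arXiv:2110.01673.
14. J. Konieczny. Decidability of extensions of Presburger arithmetic by generalised polynomials. arXiv:2402.09647.
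15. E. Kopczyński, T. Tan. Regular graphs and the spectra of two-variable logic with counting. *SIAM J. Comput.* 44, 2015.
16. S. R. Kosaraju. Decidability of reachability in vector addition systems. STOC 1982.
17. L. Mirsky. Note on an asymptotic formula connected with $r$-free integers. *Quart. J. Math.* 18, 1947.
18. M. Mortimer. On languages with two variables. *Z. Math. Logik Grundlagen Math.* 21, 1975.
19. L. Pacholski, W. Szwast, L. Tendera. Complexity results for first-order two-variable logic with counting. *SIAM J. Comput.* 29, 2000.
20. T. Pheidas. An undecidability result for power series rings of positive characteristic. *Proc. Amer. Math. Soc.* 99, 1987.
21. I. Pratt-Hartmann. Complexity of the two-variable fragment with counting quantifiers. *J. Logic Lang. Inf.* 14, 2005.
22. A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
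23. H. Weyl. Über die Gleichverteilung von Zahlen mod. Eins. *Math. Ann.* 77, 1916.

## Appendix A. The normal form

This is Scott's renaming argument (see [10]). Take an innermost quantified subformula. It has the form $\exists^Sy\,\beta(x,y)$ or $\exists^Sx\,\beta(y,x)$, with $\beta$ quantifier-free. Replace it by $Q(x)$ or $Q(y)$ respectively, for a fresh predicate $Q$. Set aside the conjunct $\forall x\,(Q(x)\leftrightarrow\exists^Sy\,\beta(x,y))$.

Repeating this leaves a quantifier-free formula $\gamma'(x,y)$. Given the new conjuncts, it has the truth value of the original sentence under every assignment. Taking $\gamma(x)=\gamma'(x,x)$ gives the form (1). The models of the original sentence are exactly the reducts of the models of (1).

## Appendix B. Infinite graphs: proof of Theorem 3.2

A color is *free* if it occurs in no small or large test of its source. Free colors are loose, and they do not affect admissibility. In a solution, each vertex has finitely many edges whose color is not free.

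A *frame* is a pair $(I,J)$, where $\emptyset\ne I\subseteq\Pi$ and $J\subseteq C$ is closed under reversal, such that:

- (F1) every color in $J$ with source outside $I$ is free;
- (F2) for all $\pi,\pi'\in I$ there is a free color $\rho_{\pi\pi'}$ from $\pi$ to $\pi'$ whose reverse is loose.

A type is *supplied* if each of its infinite tests contains a free color from $J$ with target in $I$. A vertex is *open* if its type lies in $I$, and *closed* otherwise.

A *core* for the frame is a finite colored graph whose vertices have supplied types. In addition, each open vertex $u$ has a finite vector $z_u$ of *stubs*. Their colors are non-free colors in $J$ from the type of $u$ to types in $I$. For closed $u$, put $z_u=0$. An open vertex is *spare* if all its edges lead to closed vertices and have colors in $J$. We require:

- (K1) every pair of distinct vertices that includes a closed vertex has a color;
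- (K2) $\deg(u)+z_u$ is admissible for every $u$;
- (K3) every type in $I$ has a spare vertex;
- (K4) if $c\in J$ has source in $I$, and is non-free or has target outside $I$, then some spare vertex has an edge or a stub of color $c$.

**Lemma B.1.** The problem has an infinite solution if and only if some frame has a core.

*Proof. From a solution to a core.* Let $I$ and $J$ consist of the types and the colors that occur infinitely often.

If $c\in J$ has source outside $I$, then some vertex has infinitely many $c$-edges, so $c$ is free. This is (F1). For (F2), take $b+1$ vertices of type $\pi$. All but finitely many vertices of type $\pi'$ receive free edges from all of them. At such a vertex, one of the $b+1$ reverse edges is loose.

Every type that occurs is supplied. Indeed, a vertex passing an infinite test has infinitely many edges of one color in that test. This color is free, lies in $J$, and has its target in $I$.

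Let $U_0$ be the finite set of all closed vertices and all endpoints of edges with colors outside $J$. Outside $U_0$, choose one vertex of each type in $I$. Also choose outside $U_0$ one vertex with a $c$-edge, for each $c$ as in (K4). This is possible because there are infinitely many $c$-edges, but only finitely many at each vertex.

The core consists of $U_0$ and the chosen vertices. Among them, keep the edges that have a closed endpoint or a color outside $J$. The stubs of an open vertex are its non-free $J$-edges to open vertices of the solution.

Every non-free edge at an open core vertex is now counted exactly once. A closed vertex loses only edges with colors in $J$, and these are free. So (K2) holds. Condition (K1) is clear. The chosen vertices are spare, which gives (K3) and (K4).

*From a core to a solution.* A *template* consists of a spare vertex $u$ and a type-preserving permutation $\xi$ of the closed vertices. A *copy* of it is a new vertex with the type and stubs of $u$. Its edge to each closed vertex $\xi(a)$ has the color of $(u,a)$. For each $i\ge1$, add a *pool* $Y_i$ containing infinitely many copies of each template.

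Consider a closed vertex $a$. It gains only free edges, by (F1), so it passes its small and large tests. Each of its infinite tests contains some $c\in J$ with target in $I$. By (K4), some spare vertex has a $\bar c$-edge to a closed vertex of the type of $a$. Thanks to the permutations, $a$ has infinitely many $c$-edges. So $a$ passes all its tests.

List the open vertices, old and new, as $v_1,v_2,\dots$. At stage $i$ we color all pairs $(v_i,v_j)$ with $j>i$ that have no color yet. Each such pair becomes one of two things:

- a *request*, which goes to a vertex of $Y_i$, and whose reverse color is free or matches a stub of that vertex;
- a *filler*, which has the color $\rho_{\pi\pi'}$, where $\pi$ and $\pi'$ are the types of $v_i$ and $v_j$.

Let $v_i$ have type $\pi$. Let $d$ be its degree vector before stage $1$ plus its stubs. This vector is admissible by (K2). The pools are disjoint, so $v_i$ has received at most one request. If the color of this request at $v_i$ is not free, it uses up one stub.

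The vertex $v_i$ has also received a finite number $a_{\pi'}$ of fillers from each type $\pi'\in I$. At $v_i$ these have the loose color $\bar\rho_{\pi'\pi}$. By Lemma 4.1, there is an $M\ge\max_{\pi'}a_{\pi'}$ such that
$$d+M\sum_{\pi'\in I}\mathbf 1_{\bar\rho_{\pi'\pi}}\tag{10}$$
is admissible. Send the following requests from $v_i$:

- one for each unused stub, in its color;
- $M-a_{\pi'}$ of color $\bar\rho_{\pi'\pi}$, for each $\pi'\in I$;
- for each infinite test of $\pi$, infinitely many in a free color of that test that lies in $J$ and has its target in $I$.

Each requested color has its target in $I$. Its reverse is free or, by (K4), is the color of a stub of a spare vertex. With (K3), this shows that $Y_i$ contains infinitely many suitable recipients after $v_i$. Send all requests to distinct recipients, and make the remaining pairs fillers.

Fillers are free at their sender. So the final degree vector of $v_i$ agrees with (10) on all non-free colors, and it passes the infinite tests by construction. The resulting graph is an infinite solution. ∎

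*Proof of Theorem 3.2.* There are finitely many frames, and we can list them. For each one, we describe its cores by a sentence.

Use a unary predicate for each type, a binary predicate for each color, and a unary predicate for dummy elements. Represent a stub of color $c$ by a $c$-edge to a dummy element, with at most one color on each pair. Dummy elements have no type and no tests.

The definition of a colored graph, the restrictions on types and stubs, and (K1), (K3) and (K4) are expressible in $\mathsf{FO}^2$. Condition (K2) uses the quantifiers $\exists^{S_i}$, $\exists^{[0,n_0)}$ and $\exists^{[n_0,\infty)}$, where a disjunct $x=y$ accounts for an offset of $1$.

This sentence has a finite model exactly when the frame has a core. By Lemma B.1, the disjunction of these sentences over all frames is as required. ∎
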